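\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{reminder}{Reminder}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Robust Routing Between Shortest Paths\\ and Minimum Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lev, Tennenholtz and Zohar call a routing function robust if the failure of a link changes only the routes that used it. Shortest path routing and minimum spanning tree routing are both robust, and every network has a single tree that approximates both within constant factors. We ask whether a robust routing function can choose such a tree.

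A deterministic one cannot. On undirected networks with $n$ nodes, robustness with stretch $\alpha$ and lightness $\beta$ forces $\alpha\beta\ge n-1$. The two classical rules attain this bound, and between them it is tight up to a factor $O(1+\log\alpha)$. Randomness changes the answer. For $0<\eps\le1$, multiply each link weight by an independent factor, drawn once from a suitable distribution on $[1,1+\eps]$, and use shortest paths. This rule is always robust, always has stretch $1+\eps$, and has expected lightness $O(\eps^{-1}\log n)$ on every network chosen independently of the factors. For $n^{-1/4}\le\eps\le1$, with failures allowed to disconnect nodes, we prove that this is optimal up to a constant factor among all distributions over robust routing functions.
\end{abstract}

\section{Introduction}

A designer who connects many agents to one destination by a tree has two costs to consider. Each agent cares about the length of its own route, while the operator, who pays for the links in use, cares about the weight of the whole tree. The shortest path tree is best for the agents and the minimum spanning tree is best for the operator. On a fixed network this conflict is mild. For every $\eps>0$ there is a tree whose routes are at most $1+\eps$ times the shortest possible (its \emph{stretch}) and whose weight is at most $1+2/\eps$ times the least possible (its \emph{lightness})~\cite{KRY95}.

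Links fail, however, and a routing protocol has to choose a tree in every network that may arise. In their axiomatic study of such protocols, Lev, Tennenholtz and Zohar~\cite{LTZ16} ask first of all for {\bf robustness}: an agent whose route survives a failure keeps that route. This axiom appears in their characterizations of both shortest path routing and minimum spanning tree routing. Since both extremes are robust, and a good compromise exists in each network, it is natural to ask whether the compromise can be made robustly.

We do not assume that routes are selected by a link metric, by preferences over paths, or by an efficient algorithm. A routing function may inspect the entire network, including the names of its nodes. For undirected networks on $n$ nodes, we obtain the following answers.

\begin{itemize}
\item {\bf Deterministic routing:} Every robust routing function with stretch $\alpha$ and lightness $\beta$ has $\alpha\beta\ge n-1$. Allowing routes twice as long as necessary therefore improves on the worst-case lightness of shortest paths by at most a factor of two. A polynomial loss remains even if the network is known in advance and only the failures are not.

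\item {\bf Timetable routing:} For $4\le\alpha\le n$, a deterministic robust rule has stretch $\alpha$ and lightness $O((n/\alpha)\log\alpha)$, so the bound above is nearly tight throughout.

\item {\bf Perturbed shortest path:} For $0<\eps\le1$, shortest path routing with independently perturbed weights is robust, has stretch $1+\eps$, and has expected lightness at most $2+8\eps^{-1}\ln n$. The perturbation is drawn once, and the network and its failures must not depend on it.

\item {\bf The logarithm is necessary:} For $\eps\ge n^{-1/4}$, every distribution over robust routing functions with stretch $1+\eps$ has expected lightness $\Omega(\eps^{-1}\log n)$, even if stretch is only required in expectation. Here robustness also covers failures that disconnect nodes.
\end{itemize}

Thus, for a fixed stretch greater than one, the best possible lightness is $\Theta(1)$ without robustness, $\Theta(n)$ with it, and $\Theta(\log n)$ with robustness and randomness.

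After discussing earlier work we give the model and the axioms. We then prove the four results in the order above, and examine what happens when each requirement is dropped.

\section{Related Work}

The model and the robustness axiom come from~\cite{LTZ16}, which characterizes exactly optimal rules and does not consider approximation. Bodwin and Parter~\cite{BP21} study the same condition, under the name \emph{stability}, for schemes that break ties among exact shortest paths. Routing by monotone transformations of path labels is a standard device in routing algebras~\cite{GS05} and in time-dependent shortest paths~\cite{Dre69}. Our Lemma~\ref{lem:labels} records that it gives robust rules.

Trees with small stretch and lightness, known as shallow-light trees, go back to Awerbuch, Baratz and Peleg~\cite{ABP90}. Khuller, Raghavachari and Young~\cite{KRY95} found the optimal tradeoff in general graphs, and Le et al.~\cite{LSTTZ26} recently improved it in Euclidean spaces. These constructions start from a minimum spanning tree of the given instance and add shortcuts. They impose no relation between the trees chosen for different instances, and we are not aware of earlier bounds on the tradeoff under robustness. The telescoping sum in Lemma~\ref{lem:slack} is in the spirit of the analysis in~\cite{KRY95}.

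Our randomized rule borrows two ideas. Exponentially distributed head starts in a shortest path computation were used by Miller, Peng and Xu~\cite{MPX13} to decompose graphs. Comparing the cost of one edge to a threshold determined by all the others is the method of the isolation lemma~\cite{MVV87}. The closest algorithmic result is that of Dorkofikis et al.~\cite{DHPRSZ26}, who perturb weights, also by subtracting a memoryless variable from an offset, so that the shortest path tree approximates distances between \emph{all pairs} in expectation. Their perturbations are correlated and are computed from decompositions of the given graph. We bound a different quantity, the total weight of the tree, and our perturbation is chosen without seeing the graph.

\section{Setup}

Fix $n\ge2$, the nodes $V=\{0,\dots,n-1\}$ and the destination $d=0$. Write $U=V\setminus\{d\}$ and $N=n-1$. A \emph{network} $G=(V,E,W)$ is a simple undirected graph with positive edge weights. A \emph{subnetwork} $H\subseteq G$ is obtained by deleting edges and keeping the other weights. For a set of edges $F$ we write $W(F)$ for its total weight, and $\dist$ denotes distance with respect to $W$.

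\begin{definition}
A \emph{routing function} $f$ assigns to each network $G$ a spanning tree $f(G)$ of the component of $d$. The \emph{route} of a node $v$ in that component is its path to $d$ in $f(G)$.
\end{definition}

The definition in~\cite{LTZ16} is stated for connected graphs. Since a failure may cut nodes off, we let $f$ route those that remain. This convention is used in Theorems~\ref{thm:known} and~\ref{thm:lower}. The other theorems hold equally if only connected networks are allowed. We write $\mst(G)$ for the least weight of a spanning tree of the component of $d$.

\begin{definition}
A \emph{randomized routing function} is a probability distribution over routing functions.
\end{definition}

The function is drawn once and is then applied to every network that arises.

An edge incident to $d$ is a \emph{spoke}, and any other edge is a \emph{rim edge}. In our lower bounds every spoke has weight $1$, so a node that has a spoke is at distance exactly $1$ from $d$.

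\section{Axioms}

The first axiom limits the disruption caused by a failure.

\begin{axiom}[Robustness~\cite{LTZ16}]
$f$ is \emph{robust} if, whenever an edge $e$ is not on the route of $v$ in $G$, the node $v$ has the same route in $G-e$.
\end{axiom}

Deleting edges one at a time, we see that a node has the same route in every subnetwork that contains this route. The next two axioms express the interests of the agents and of the operator.

\begin{axiom}[Stretch]
$f$ has \emph{stretch} $\alpha$ if, in every network, the route of each node $v$ has weight at most $\alpha\dist(v,d)$.
\end{axiom}

\begin{axiom}[Lightness]
$f$ has \emph{lightness} $\beta$ if $W(f(G))\le\beta\mst(G)$ for every network $G$.
\end{axiom}

A randomized routing function is robust, or has stretch $\alpha$, if every outcome has this property. It has \emph{expected lightness} $\beta$ if $\E\,W(f(G))\le\beta\mst(G)$ for each fixed $G$.

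Besides robustness, the characterizations of shortest paths and minimum spanning trees in~\cite{LTZ16} have two axioms in common. Our lower bounds do not assume them, but our randomized rule satisfies them.

\begin{axiom}[Scale Invariance]
Multiplying all weights by the same positive number does not change the tree.
\end{axiom}

\begin{axiom}[Monotonicity]
With the other weights fixed, an edge that lies on a cycle is left out of the tree once its weight is large enough.
\end{axiom}

\section{Deterministic Routing}

\begin{theorem}\label{thm:det}
A robust routing function on $n$ nodes with stretch $\alpha$ and lightness $\beta$ (axioms 1--3) satisfies $\alpha\beta\ge n-1$.
\end{theorem}

\begin{reminder}
R\'edei's theorem~\cite{Red34} states that every orientation of a finite complete graph contains a directed path through all of its vertices.
\end{reminder}

Let $S$ be the star consisting of all $N$ spokes, each of weight $1$. Call a weighted rim edge $e$ \emph{idle} if $f(S+e)=S$. If $e=uv$ is not idle, then $f(S+e)$ omits exactly one of the spokes $du$ and $dv$. We then direct $e$ away from the node whose spoke is omitted.

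\begin{lemma}\label{lem:spokes}
Let $f$ be robust.
\begin{enumerate}
\item[(a)] If $H\subseteq G$ and a spoke of $H$ is not in $f(H)$, then it is not in $f(G)$.
\item[(b)] If $F$ is a forest of idle edges, then $f(S+F)=S$.
\item[(c)] If $P$ is a directed path of non-idle edges and $f$ has stretch $\alpha$, then $1+W(P)\le\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A spoke $dv$ in $f(G)$ is the whole route of $v$, so it remains the route of $v$ in $H$.

(b) Otherwise some node $v$ has a two-edge route $v,u,d$ with $uv\in F$. This is also its route in $S+uv$, so $uv$ is not idle.

(c) By (a), $f(S+P)$ omits the spoke of every node of $P$ except the last. The route of the first node therefore consists of all of $P$ followed by a spoke.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We find a light tree of idle edges that spans $U$. Fix $\eta>0$. For each pair $u,v\in U$, let $t_{uv}$ be the least positive multiple of $\eta$ at which the edge $uv$ is idle. It exists because, by Lemma~\ref{lem:spokes}(c), every rim edge heavier than $\alpha-1$ is idle.

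Take a maximal forest of pairs with $t_{uv}=\eta$, on the node set $U$, and choose one representative from each of its components. Any two representatives have $t_{uv}\ge2\eta$. With the positive weight $t_{uv}-\eta$, the edge between them is not idle, and so it has a direction. R\'edei's theorem gives a directed path $P$ through all the representatives, and Lemma~\ref{lem:spokes}(c) gives
\[
1+\sum_{uv\in P}(t_{uv}-\eta)\le\alpha .
\]

The forest and $P$ together form a spanning tree $F$ of $U$. Give each of its edges the weight $t_{uv}$, which makes all of them idle. By Lemma~\ref{lem:spokes}(b), $f(S+F)$ is the star, of weight $N$. On the other hand, $F$ and one spoke form a spanning tree of weight at most $\alpha+N\eta$. Hence $N\le\beta(\alpha+N\eta)$, and we let $\eta$ tend to $0$.
\end{proof}

This proof chooses the weights after seeing $f$. The next theorem shows that knowing the weights in advance does not remove the difficulty.

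\begin{theorem}\label{thm:known}
For an integer $b\ge2$, let $K$ be the complete network with spokes of weight $1$ and rim edges of weight $1/b$. If $f$ satisfies axioms 1--3 on the subnetworks of $K$, connected or not, then $\beta>b/2$ or $\alpha>N/b^2$. For $b=\lceil n^{1/3}\rceil$ this gives $\max\{\alpha,\beta\}=\Omega(n^{1/3})$.
\end{theorem}

\begin{proof}
Suppose that the idle edges of $K$ contain a tree $F$ on $b$ nodes. Then $f(S+F)=S$. After the spokes of all other nodes fail, $f$ still uses $b$ spokes, while $\mst<2$. Hence $\beta>b/2$.

Otherwise the idle edges split $U$ into $r>N/b$ components. R\'edei's theorem gives a directed path through one representative of each, so $\alpha\ge1+(r-1)/b\ge r/b>N/b^2$. Both uses of Lemma~\ref{lem:spokes} involve only subnetworks of $K$.
\end{proof}

\section{Timetable Routing}

\begin{theorem}\label{thm:timetable}
For every real $a$ with $1\le a<n$, there is a robust routing function on $n$ nodes with stretch $4a$ and lightness $(n/a)(8\log_2a+18)$.
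\end{theorem}

Both of our constructions have the following form. For each ordered pair of nodes $(u,v)$ and each possible weight of the edge $uv$, fix a nondecreasing function $g_{uv}$ with $g_{uv}(x)>x$. A signal leaves $d$ at time $0$, and a signal that is at $u$ at time $x$ reaches $v$ at time $g_{uv}(x)$. Let $x_v$ be the earliest arrival time at $v$ over all paths. Removing a cycle from a walk does not delay the signal, so $x_d=0$ and
\[
x_v=\min_{u:\,uv\in E}g_{uv}(x_u)\qquad(v\ne d).
\]
The parent of $v$ is the minimizer with the smallest name. Parents have strictly earlier times, so this defines a routing function. The choice $g_{uv}(x)=x+W(uv)$ gives shortest path routing.

\begin{lemma}\label{lem:labels}
Every routing function of this form is robust.
\end{lemma}

\begin{proof}
Delete an edge that is not on the route of $v$. No arrival time decreases, and the times of the nodes on this route do not change. For each of these nodes other than $d$, the set of minimizers can only shrink, and it still contains the old parent. So the parent is unchanged.
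\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:timetable}]
Define $p\ge1$ by $n^{1-1/p}=a$. An edge $e$ with $2^k\le W(e)<2^{k+1}$, $k\in\mathbb Z$, has \emph{class} $k$ and cost $c(e)=2^{kp}$. For $e=uv$, let $g_{uv}(x)$ be the first time, no earlier than $x+c(e)$, in the timetable
\[
\{\,c(e)\,(i+v/n): i\in\mathbb Z\,\}.
\]
Thus each node has its own arrival times for each class. Crossing $e$ takes between $c(e)$ and $2c(e)$ units of time. Any path $Q$ has $c(Q)\le\sum_{e\in Q}W(e)^p\le W(Q)^p$, and therefore
\begin{equation}\label{eq:holder}
|x_u-x_v|\le2\dist(u,v)^p
\end{equation}
for all $u,v$ in the component of $d$. We now check the axioms.

\begin{description}
\item[Robustness (axiom 1)] This is Lemma~\ref{lem:labels}.

\item[Stretch (axiom 2)] The route $P$ of $v$ has $c(P)\le x_v\le2\dist(v,d)^p$. By H\"older's inequality,
\[
W(P)\le2\sum_{e\in P}c(e)^{1/p}\le2n^{1-1/p}c(P)^{1/p}\le4a\dist(v,d).
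\]

\item[Lightness (axiom 3)] Fix a class $k$ that occurs in the tree. Let $Z$ consist of $d$ and the nodes whose edge to their parent has class $k$. Each $v\in Z$ has $x_v\in2^{kp}(\mathbb Z+v/n)$, so the times of distinct nodes of $Z$ differ by at least $2^{kp}/n$. By~\eqref{eq:holder}, their distance is at least $2^k(2n)^{-1/p}\ge2^{k-1}a/n$. A closed walk around a minimum spanning tree visits all of $Z$, so $|Z|\,2^{k-1}a/n\le2\mst(G)$. The tree edges of class $k$ thus weigh at most $8(n/a)\mst(G)$ in total.

By~\eqref{eq:holder}, every class in the tree has $2^{kp}\le2\mst(G)^p$, and hence $2^k\le2\mst(G)$. At most $\log_2a+2$ of these classes have $2^k>\mst(G)/a$. The remaining classes contribute at most $n$ edges, each of weight at most $2\mst(G)/a$. Adding these contributions proves the bound.\qedhere
\end{description}
\end{proof}

\section{Perturbed Shortest Path}

Let $0<\eps\le1$ and $\delta=\eps/(2\ln n)$. For every unordered pair of nodes $e$, independently draw an exponential variable $X_e$ of mean $1$, and set
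\[
\xi_e=\max\{1,\;1+\eps-\delta X_e\}.
\]
\emph{Perturbed shortest path} routing selects the shortest path tree for the costs $c(e)=\xi_eW(e)$, breaking ties as in the previous section. Most links are marked up by almost the full factor $1+\eps$, and a few receive a substantial discount. Stretch and lightness are still measured in the original weights $W$.

\begin{theorem}\label{thm:upper}
For $0<\eps\le1$, every outcome of perturbed shortest path routing is robust, scale invariant and monotone, and has stretch $1+\eps$. Its expected lightness is at most $2+8\eps^{-1}\ln n$.
\end{theorem}

The idea is that an edge which enters the tree typically does so with a margin of about $\delta$ times its weight. It therefore suffices to bound the sum of the margins, and we do this for arbitrary costs.

\begin{reminder}
Brualdi's exchange theorem~\cite{Bru69}, applied to two spanning trees $T$ and $M$ of a connected graph, gives a bijection $\varphi:T\to M$ that fixes the edges of $T\cap M$ and for which $T-e+\varphi(e)$ is a spanning tree for every $e\in T$.
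\end{reminder}

\begin{lemma}\label{lem:slack}
Let $G$ be connected, with positive costs $c$. Let $T$ be a shortest path tree rooted at $d$, and let $M$ be any spanning tree. For $e=uv\notin M$, put $\theta_e=|D_e(u)-D_e(v)|$, where $D_e$ is the $c$-distance from $d$ in $G-e$. Then $c(e)\le\theta_e$ for every $e\in T\setminus M$, and
\[
\sum_{e\notin M}\bigl(\theta_e-c(e)\bigr)^+\le2c(M).
\]
\end{lemma}

\begin{proof}
Let $x_v$ be the $c$-distance from $d$ to $v$ in $G$. If $e\notin T\cup M$, deleting $e$ changes none of these distances. Then $\theta_e\le c(e)$, and $e$ contributes nothing to the sum. If $e=uv\in T\setminus M$ and $u$ is the parent of $v$, then $D_e(u)=x_u$ and $D_e(v)\ge x_v=x_u+c(e)$. Hence
\[
\theta_e-c(e)=D_e(v)-x_v\ge0 .
\]

For $v\ne d$, let $e_v$ be the edge from $v$ to its parent in $T$. The edge $\varphi(e_v)=ab$ joins a node $a$ outside the subtree of $v$ to a node $b$ inside it. If $e_v\notin M$, we can reach $v$ without $e_v$ by following $T$ from $d$ to $a$, crossing to $b$, and following $T$ up to $v$. Therefore
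\begin{equation}\label{eq:exchange}
\theta_{e_v}-c(e_v)\le x_a+c(ab)+x_b-2x_v .
\end{equation}
If $e_v\in M$, then $ab=e_v$ and the right side of~\eqref{eq:exchange} is zero. We sum the right side over all $v\neq d$ and use that $\varphi$ is a bijection. Writing $v'$ for the parent of $v$ when $M$ is rooted at $d$, we get
\[
\sum_{e\notin M}\bigl(\theta_e-c(e)\bigr)^+
\le\sum_{ab\in M}\bigl(x_a+x_b+c(ab)\bigr)-2\sum_{v\ne d}x_v
=\sum_{v\ne d}\bigl(x_{v'}-x_v+c(vv')\bigr).
\]
Each term of the last sum is at most $2c(vv')$ by the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We begin with lightness. Restrict $G$ to the component of $d$, fix a minimum spanning tree $M$ for the original weights, and let $T=f(G)$. Since $1\le\xi_e\le2$, we always have $c(M)\le2\mst(G)$.

The distribution function $\Phi$ of $\xi_e$ is $0$ below $1$, equals $\exp((z-1-\eps)/\delta)$ for $1\le z\le1+\eps$, and is $1$ afterwards. In particular $\Phi(1)=n^{-2}$. For every real $z$,
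\begin{equation}\label{eq:cdf}
\Phi(z)\le n^{-2}+\frac1\delta\int_{-\infty}^z\Phi(s)\,ds=n^{-2}+\frac1\delta\,\E(z-\xi_e)^+ .
\end{equation}
Indeed, this is trivial below $1$, is an equality on $[1,1+\eps]$, and beyond that interval only the right side grows.

For $e\notin M$, the threshold $\theta_e$ depends only on the factors of the other edges. Condition on these, apply~\eqref{eq:cdf} with $z=\theta_e/W(e)$, and then take expectations. Since $e\in T$ implies $c(e)\le\theta_e$, we obtain
\begin{equation}\label{eq:edge}
W(e)\Pr[e\in T]\le\frac{W(e)}{n^2}+\frac1\delta\,\E\bigl(\theta_e-c(e)\bigr)^+ .
\end{equation}
An edge of $T$ lies on a $c$-shortest path, so it has $W(e)\le c(e)\le c(M)\le2\mst(G)$. Sum~\eqref{eq:edge} over the edges outside $M$ with $W(e)\le2\mst(G)$, of which there are at most $n^2/2$. By Lemma~\ref{lem:slack},
\[
\E\,W(T\setminus M)\le\mst(G)+\frac2\delta\,\E\,c(M)\le\Bigl(1+\frac{8\ln n}{\eps}\Bigr)\mst(G).
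\]
The edges of $T\cap M$ add at most $\mst(G)$. The other axioms hold for every outcome:

\begin{description}
\item[Robustness (axiom 1)] Apply Lemma~\ref{lem:labels} with $g_{uv}(x)=x+\xi_{uv}W(uv)$.
\item[Stretch (axiom 2)] If $P$ is the route of $v$ and $Q$ is any path from $v$ to $d$, then $W(P)\le c(P)\le c(Q)\le(1+\eps)W(Q)$.
\item[Scale invariance (axiom 4)] The factors do not depend on $W$, so scaling the weights scales all costs equally.
\item[Monotonicity (axiom 5)] An edge that weighs more than twice the rest of some cycle also costs more than the rest of that cycle, and so lies on no shortest path.\qedhere
\end{description}
\end{proof}

\section{Tightness of the Logarithm}

The bound of Theorem~\ref{thm:upper} exceeds the bound without robustness by a factor of order $\log n$. We now show that every robust rule pays this factor, even under a weaker stretch requirement.

\begin{theorem}\label{thm:lower}
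There are absolute constants $c_0>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $\eps\ge n^{-1/4}$. Let $f$ be a randomized routing function that is robust on all networks on $V$, connected or not. Suppose that in each network, each node $v$ connected to $d$ has a route of weight at most $(1+\eps)\dist(v,d)$ with probability at least $1/2$. If $f$ has expected lightness $\beta$, then $\beta\ge c_0\,\eps^{-1}\ln n$.
\end{theorem}

By Markov's inequality, the hypothesis on routes holds whenever their expected weight is at most $(1+\eps/2)\dist(v,d)$.

The proof assigns to each node a level, which measures how far along a random rim it can be drawn away from its own spoke. The stretch requirement keeps many levels small. It follows that, for a typical $r$, the $2^r$ lowest nodes have nearly equal levels. Such nodes can draw one another only over short distances, so many of them keep their spokes.

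\begin{proof}
Since $\beta\ge1$, we may assume $\eps\le\ln n$. All $o(1)$ terms below are uniform in $\eps$ and $f$. Put
\[
m=\lceil n^{1/3}\rceil,\qquad L=\lfloor\eps m\rfloor+1 .
\]
Throughout the proof, spokes have weight $1$ and rim edges have weight $1/m$.

\medskip\noindent\emph{Step 1: detours and levels.}
Fix an outcome of $f$. Call a sequence $(v_0,\dots,v_\ell)$ of distinct nodes of $U$, with $\ell\ge1$, a \emph{detour} if $f$ omits the spoke $dv_0$ in the network whose edges form the cycle $d,v_0,\dots,v_\ell,d$.

If $(v_0,\dots,v_i)$ and $(v_i,\dots,v_\ell)$ are detours and $v_0,\dots,v_\ell$ are distinct, then $(v_0,\dots,v_\ell)$ is a detour. To see this, consider the union of the two cycles. By Lemma~\ref{lem:spokes}(a), neither $dv_0$ nor $dv_i$ is used there, so the route of $v_0$ ends with the spoke of $v_\ell$. This route is unchanged when $dv_i$ is deleted.

We define sets $A_y\subseteq U$ for integers $y$. For $y\le0$ let $A_y=U$. For $y\ge1$, let $v\in A_y$ if the following event has probability at least $1/8$, where $z_1,\dots,z_m$ are independent and uniform in $U$:
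\begin{equation}\label{eq:level}
\text{for some }1\le\ell\le m,\quad(v,z_1,\dots,z_\ell)\text{ is a detour and }z_\ell\in A_{y-\ell}.
\end{equation}
Induction on $y$ gives $A_{y+1}\subseteq A_y$. The \emph{level} $\lambda(v)$ is the largest $y\le L$ with $v\in A_y$, so $0\le\lambda(v)\le L$. Call the outcome $f$ \emph{good} if at least $N/4$ nodes have level less than $L$.

\medskip\noindent\emph{Step 2: the outcome is good with probability at least $1/4$.}
Let $q=\lceil8\ln n\rceil$. Independently of $f$, choose a node $v$ and fill an array of $q$ rows and $L+m$ columns with nodes, all independent and uniform in $U$. There are $O(n^{1/3}\ln^2n)$ choices, so they are all distinct with probability $1-o(1)$.

When they are distinct, form a network as follows. Join $v$ to every node in column $1$, and join every two nodes in consecutive columns. Give spokes to $v$ and to all nodes in columns $L,\dots,L+m$. Any path from $v$ to $d$ other than its spoke has weight at least $1+L/m>1+\eps$. For each such network, the hypothesis therefore says that $f$ uses the spoke of $v$ with probability at least $1/2$.

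Now fix $f$ and $v\in A_L$. We search the array for a detour, starting from $v$ in column $0$. Suppose we are at a node $u\in A_{L-i}$ in column $i<L$, and no later column has been revealed. Reveal columns $i+1,\dots,i+m$ one at a time. Stop at the first $\ell$ for which $u$, followed by the entries of some row in columns $i+1,\dots,i+\ell$, is a detour ending in $A_{L-i-\ell}$, and move to the end of that detour. The rows are independent, so by~\eqref{eq:level} there is no such $\ell$ with probability at most $(7/8)^q\le1/n$. After a successful move the later columns are still unrevealed, and we can repeat.

With probability at least $1-L/n=1-o(1)$, the search reaches a column numbered at least $L$. If all chosen nodes are distinct, its pieces concatenate to a single detour whose cycle lies in the network. By Lemma~\ref{lem:spokes}(a), the spoke of $v$ is then unused. Comparing this with the hypothesis gives
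\[
\Pr_{f,v}[v\in A_L]\le\tfrac12+o(1).
\]
So the expected fraction of nodes with level less than $L$ is at least $1/2-o(1)$. This expectation is also at most $\frac14+\frac34\Pr[f\text{ is good}]$. Hence $f$ is good with probability at least $1/3-o(1)\ge1/4$.

\medskip\noindent\emph{Step 3: the lowest levels are close together.}
Let $h=\lfloor(\log_2n)/13\rfloor$, and let $I$ consist of the $h$ largest integers $r$ with $2^r\le N/8$. Each $r\in I$ satisfies $2^r\ge Nn^{-1/13}/8$.

Fix a good $f$ and sort $U$ by increasing level, breaking ties by name. Let $B_r$ be the first $2^r$ nodes, and let $y_r$ and $\mu_r$ be their maximum and mean level. Half of $B_{r+1}$ is $B_r$, and the other half has levels at least $y_r$. So $\mu_{r+1}\ge(\mu_r+y_r)/2$, that is, $y_r-\mu_r\le2(\mu_{r+1}-\mu_r)$. Since $f$ is good, for $r\in I$ all levels in $B_{r+1}$ lie between $0$ and $L-1\le\eps m$. Summing gives
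\begin{equation}\label{eq:gaps}
\sum_{r\in I}(y_r-\mu_r)\le2\eps m .
\end{equation}

\medskip\noindent\emph{Step 4: a random network on which many spokes are used.}
Put $\kappa=h/(16\eps)$. Independently of $f$, choose $r$ uniformly from $I$, and choose $z_1,\dots,z_m$ independently and uniformly from $U$. Let $G$ consist of the rim path $z_1,\dots,z_m$, where each position receives a spoke independently with probability
\[
\pi_r=\frac{\kappa N}{m2^r}.
\]
This is at most $1$ for large $n$, since $\pi_r=O(n^{1/4+1/13-1/3}\ln n)=o(1)$. If two of the $z_i$ coincide, let $G$ have no edges instead. In all cases $\mst(G)\le2$.

Fix a good $f$ and a value of $r$. Call position $i$ \emph{marked} if it receives a spoke and $z_i\in B_r$. Each position is marked with probability $\kappa/m$. Condition on position $i$ being marked and on $z_i=v$. This leaves the other positions independent, with their original distribution, and the nodes are all distinct with probability $1-o(1)$.

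Suppose they are distinct and the spoke of $v$ is unused. The route of $v$ then goes $\ell\ge1$ steps left or right to a node $u$, and takes the spoke of $u$. By robustness, the nodes from $v$ to $u$ form a detour. There are two cases.
\begin{itemize}
\item $u\in A_{\lambda(v)+1-\ell}$. As $\lambda(v)<L$, we have $v\notin A_{\lambda(v)+1}$. By~\eqref{eq:level}, the probability that such a detour exists is less than $1/8$ in each direction.

\item $u\notin A_{\lambda(v)+1-\ell}$. Then $\lambda(u)\le\lambda(v)-\ell$. It follows that $u\in B_r$, that its position is marked, and that $y_r-\lambda(u)\ge\ell$. In each direction, the probability that such a position exists is at most
\[
\sum_{\ell\ge1}\frac\kappa m\cdot\frac{|\{u\in B_r:y_r-\lambda(u)\ge\ell\}|}{|B_r|}=\frac\kappa m\,(y_r-\mu_r).
\]
\end{itemize}
Thus a marked position contributes a spoke to $f(G)$ with probability at least $\frac34-o(1)-\frac{2\kappa}{m}(y_r-\mu_r)$. Sum over the positions and average over $r$, using~\eqref{eq:gaps}. For every good $f$ and large $n$,
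\[
\E_G\,W(f(G))\ge\kappa\Bigl(\frac34-o(1)-\frac{4\kappa\eps}{h}\Bigr)=\kappa\Bigl(\frac12-o(1)\Bigr)\ge\frac\kappa3 .
\]

Finally, $G$ is independent of $f$, so expected lightness and Step 2 give
\[
2\beta\ge\E_{f,G}\,W(f(G))\ge\frac\kappa{12}.
\]
Hence $\beta\ge h/(384\eps)$, which proves the theorem.
\end{proof}

\section{Tightness of Axioms}

The conflict in Theorem~\ref{thm:det} needs all three of its axioms.

\begin{theorem}
Any two of robustness, constant stretch and constant lightness are satisfied by some deterministic routing function. Moreover, the bound $\alpha\beta\ge n-1$ is attained at $\alpha=1$ and at $\beta=1$.
\end{theorem}

\begin{proof}
We list each requirement together with a rule that gives up only that one.
\begin{description}
\item[Robustness] For every $\eps>0$, every connected network has a spanning tree with stretch $1+\eps$ and lightness $1+2/\eps$~\cite{KRY95}. Choose one for the component of $d$ in each network.

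\item[Stretch] Take the minimum spanning tree, with ties broken by a fixed order on pairs of nodes. It has lightness $1$. After a deletion, all other tree edges that are still connected to $d$ remain in the tree, so the rule is robust. Each edge on the route of $v$ weighs no more than the heaviest edge of a shortest path from $v$ to $d$, so the stretch is at most $n-1$.

\item[Lightness] Shortest path routing is robust by Lemma~\ref{lem:labels} and has stretch $1$. Each of its at most $n-1$ edges lies on a shortest path and so weighs at most $\mst(G)$. Its lightness is therefore at most $n-1$.\qedhere
\end{description}
\end{proof}

\section{Discussion}

Robustness places no restriction on a designer who wants only short routes, or only a light tree. For a deterministic designer who wants both, it rules out any improvement in the product of the two guarantees. Random choices made once reduce the loss to a logarithmic factor, and they require little change to existing practice. Each link draws its own factor, knowing only $n$ and $\eps$, and an ordinary shortest path protocol does the rest. No minimum spanning tree is computed, and the same link costs serve every destination.

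The lightness guarantee holds in expectation, for networks and failures that do not depend on the factors. Some such restriction is unavoidable. By Theorem~\ref{thm:det}, every outcome performs badly on some network, and by Theorem~\ref{thm:known}, an adversary who knows the outcome can cause a polynomial loss through failures alone.

Three gaps remain. For deterministic rules, we do not know whether the logarithm in Theorem~\ref{thm:timetable} is necessary. For randomized rules, our lower bound does not cover $\eps<n^{-1/4}$. Finally, when the stretch $\alpha$ grows with $n$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give $O(\log n)$ and $\Omega(\alpha^{-1}\log n)$, which no longer match. In particular, constant expected lightness requires stretch $\Omega(\log n)$, and we do not know whether polylogarithmic stretch is enough.

\begin{thebibliography}{99}

\bibitem{ABP90} B.~Awerbuch, A.~Baratz and D.~Peleg. Cost-sensitive analysis of communication protocols. In \emph{PODC}, pp.~177--187, 1990.

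\bibitem{BP21} G.~Bodwin and M.~Parter. Restorable shortest path tiebreaking for edge-faulty graphs. In \emph{PODC}, 2021. arXiv:2102.10174.

\bibitem{Bru69} R.~A. Brualdi. Comments on bases in dependence structures. \emph{Bulletin of the Australian Mathematical Society} 1:161--167, 1969.

\bibitem{DHPRSZ26} I.~Dorkofikis, B.~Haeupler, M.~Probst Gutenberg, A.~Roeyskoe, A.~Sulser and G.~Z\"ocklein. Low-stretch spanning trees via smoothed analysis of Dijkstra's algorithm. arXiv:2609.35136, 2026.

\bibitem{Dre69} S.~E. Dreyfus. An appraisal of some shortest-path algorithms. \emph{Operations Research} 17(3):395--412, 1969.

\bibitem{GS05} T.~G. Griffin and J.~L. Sobrinho. Metarouting. In \emph{SIGCOMM}, 2005.

\bibitem{KRY95} S.~Khuller, B.~Raghavachari and N.~Young. Balancing minimum spanning trees and shortest-path trees. \emph{Algorithmica} 14:305--321, 1995.

\bibitem{LSTTZ26} H.~Le, S.~Solomon, C.~Than, C.~D. T\'oth and T.~Zhang. Improved Euclidean shallow light trees. arXiv:2608.03951, 2026.

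\bibitem{LTZ16} O.~Lev, M.~Tennenholtz and A.~Zohar. An axiomatic approach to routing. In \emph{TARK 2015}. arXiv:1606.07523, 2016.

\bibitem{MPX13} G.~L. Miller, R.~Peng and S.~C. Xu. Parallel graph decompositions using random shifts. In \emph{SPAA}, 2013.

\bibitem{MVV87} K.~Mulmuley, U.~V. Vazirani and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica} 7:105--113, 1987.

\bibitem{Red34} L.~R\'edei. Ein kombinatorischer Satz. \emph{Acta Litterarum ac Scientiarum (Szeged)} 7:39--43, 1934.

\end{thebibliography}
\end{document}
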